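# Block-wise Identifiability of Hierarchical Temporal Latent Variables by the Method of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Li et al. [1] states that $2L+1$ adjacent observations identify the state of an $L$-layer latent process up to an invertible map. Its proof inverts two integral operators and uses the Dunford–Schwartz theory of spectral operators. We replace this with a three-step argument: the observed law determines the moments of the latent emission distribution, and the moments determine the relabeling. We also settle which hypotheses are needed. As printed, the theorem holds vacuously for $L\ge2$. It is false for $L=1$, and false for every $L$ if the observations may depend on all layers. The original proof uses a boundedness condition that its statement omits. Our proof reaches the full conclusion under a strictly weaker condition, which linear Gaussian models can satisfy.

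## 1 Introduction

Recovering a latent state from noisy observations is the first step in many identifiability results for causal representation learning. In a time series, the past, present and future observations are independent given the current state. They therefore serve as three measurements of it.

The standard treatment of three measurements is due to Hu and Schennach [2]. It divides one observed integral operator by another and appeals to the uniqueness of a spectral decomposition [3]. Deaner [4] and Zheng et al. [5] state versions that identify the state up to relabeling. Li et al. [1, Theorem 1] apply the method to hierarchical dynamics and base their remaining results on it. Later work [6, 7] follows the same route, as does every proof known to us.

Spectral theory can be avoided. Suppose that a test of the present and future can always be replaced by a test of the future alone, with the same conditional mean given the state. Injectivity makes the replacement observable. Repeating it $k$ times simulates $k$ independent measurements of the same state, and so produces all the moments we need.

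We first show that the printed hypotheses are either contradictory or insufficient (Propositions 1 and 2). We then prove the theorem under the condition that the original proof uses, and under a weaker one (Theorem 1 and Lemma 1). Finally, we describe what can be identified when only the first layer is observed. The complete main proof is in Appendix A.1.

## 2 Preliminaries

### 2.1 Data Generation Process and the Original Theorem

The model of [1] has a state $\mathbf z_t=(\mathbf z_t^1,\dots,\mathbf z_t^L)$ with $\mathbf z_t^l\in\mathbb R^n$, and observations $\mathbf x_t\in\mathbb R^n$:

$$
\mathbf x_t=\mathbf g(\mathbf z_t^1,\epsilon_t^0),\qquad z_{t,i}^l=f_i^l(\mathbf z_{t-1}^l,\mathbf z_t^{l+1},\epsilon_{t,i}^l). \tag{1}
$$

The noises are independent, and the argument $\mathbf z_t^{l+1}$ is absent when $l=L$. Fix $t$ and write

$$
U=(\mathbf x_{t-L},\dots,\mathbf x_{t-1}),\quad Y=\mathbf x_t,\quad W=(\mathbf x_{t+1},\dots,\mathbf x_{t+L}),\quad Z=\mathbf z_t .
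$$

By the Markov property,

$$
U,\ Y,\ W\ \text{ are mutually independent given } Z. \tag{2}
$$

We compare a true and an estimated model with the same law of $(U,Y,W)$. Hats mark the estimated model.

**Definition 1 (Linear Operator).** For random vectors $a,b$, set $L_{b|a}v=\int p_{b|a}(\cdot\mid a)\,v(a)\,da$.

**Definition 2 (Block-wise Identifiability).** The state is block-wise identifiable if there is a bijection $h$ between Borel sets of probability one, Borel in both directions, such that

$$
(U,Y,W,h(\hat Z))\overset{d}{=}(U,Y,W,Z).
$$

Equivalently, the two models can be realized with the same observations and with $Z=h(\hat Z)$. Changing $h$ on a null set makes it a bijection of the whole latent space, as in [1]. The observations must be included, because any two laws with densities are related by some invertible map. The proof in [1] likewise concludes by matching the conditional laws of the observations.

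Theorem 1 of [1] asserts block-wise identifiability under three assumptions.

- **(i)** All joint, marginal and conditional densities are bounded and continuous.
- **(ii)** $L_{W|Z}$ and $L_{U|W}$ are injective on bounded integrable functions.
- **(iii)** Distinct points of $\mathcal Z=\{p_Z>0\}$ give distinct conditional laws of $Y$.

The proof in [1] applies its decomposition to both models, so we impose the assumptions on both.

### 2.2 Which hypotheses does a proof need?

The notation table of [1] takes $L\ge2$. In that range the printed theorem has an immediate proof.

**Proposition 1 (The Printed Statement).** *For $L\ge2$, no model of the form (1) satisfies both (i) and (iii). Hence Theorem 1 of [1] holds as printed.*

*Proof.* The set $\mathcal Z\subseteq\mathbb R^{nL}$ has positive Lebesgue measure. By Fubini's theorem, it contains two distinct points with the same first layer. By (1), they give the same law of $Y$, contrary to (iii). ∎

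This is not the intended content. The argument in [1] uses the model only through (2), so it is meant to apply also when $L=1$ or when $\mathbf g$ depends on the whole state. In these cases the assumptions are consistent, but they do not suffice.

**Proposition 2 (Injectivity Is Not Enough).**

*(a) For $L=n=1$, there are two stationary models (1) that satisfy (i)–(iii) and give the same law to the entire observed process, but whose states are not related as in Definition 2.*

*(b) If $\mathbf g$ may depend on all layers, then (i)–(iii) fail to imply block-wise identifiability for every $L$.*

The proof is in Appendix A.4. The example also applies to the relabeling statements in [4, Section 2] and [5, Theorem 2], read in the sense of Definition 2.

The missing hypothesis can be located exactly. Let $A=L_{W|Z}$, and let $D_y$ be multiplication by $p(y\mid\cdot)$. The proof in [1] applies a theorem about *bounded* operators [3, XV.4.5] to $AD_yA^{-1}$ in each model. With the natural $L^1$ norm on densities, it therefore uses the following.

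- **(B)** In each model and for each $y$, there is $C(y)<\infty$ with $\|AD_yv\|_1\le C(y)\|Av\|_1$ for all bounded integrable $v$.

This boundedness is treated in [1] as a consequence of the assumptions. Proposition 2 and the results below show that it is not. The non-vacuous theorem to prove is thus that (i)–(iii) and (B) imply block-wise identifiability.

## 3 Identifiability of Latent Variables from Moments

### 3.1 Identifiability of the Full State $\mathbf z_t$

Call a family of bounded real Borel functions *separating* if the only finite signed measure that integrates all of them to zero is the zero measure.

**Theorem 1 (Block-wise Identifiability of $\mathbf z_t$).** *Consider two models that satisfy (2) and (i)–(iii) and have the same law of $(U,Y,W)$. Assume (B) or, more generally, the following.*

- ***(iv)** There are a countable separating family $\{\theta_j\}$ of functions of $Y$ and a separating family $\Phi$ of functions of $W$ with this property. In each model, for every $j$ and $\varphi\in\Phi$, some $\varphi'\in\Phi$ satisfies*
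$$
\mathbb E[\varphi'(W)\mid Z]=\mathbb E[\theta_j(Y)\varphi(W)\mid Z]. \tag{3}
$$
*The function $\varphi'$ may depend on the model.*

*Then $Z$ is block-wise identifiable.*

**Lemma 1 (Boundedness Gives Replacement).** *Under (2) and (i), condition (B) implies (iv).*

**Intuition and Proof Sketch.** Put $m_j(z)=\mathbb E[\theta_j(Y)\mid Z=z]$. Conditioning (3) on the past gives an equation in observed quantities, whose solution is unique by (ii). So the two models share the map $\varphi\mapsto\varphi'$. Each application of this map multiplies $\mathbb E[\varphi(W)\mid Z]$ by $m_j(Z)$. Hence the models share all moments of $m(Z)=(m_j(Z))_j$, jointly with the observations. By (iii), $m$ is injective, and $h=m^{-1}\circ\hat m$. Appendices A.1 and A.2 give the proofs.

**Discussion on Assumptions.** Condition (iv) is strictly weaker than (B). A Gaussian autoregression observed in Gaussian noise satisfies (i)–(iv) and violates (B); see Appendix A.5. Exchanging past and future gives a variant whose extra condition concerns only the observed law.

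**Corollary 1 (An Observable Condition).** *Theorem 1 remains true if (iv) is replaced by the following. There are a countable separating family $\{\theta_j\}$ and a separating family $\Phi$ of functions of $U$ such that, for every $j$ and $\varphi\in\Phi$, some $\varphi'\in\Phi$ satisfies $\mathbb E[\varphi'(U)\mid W]=\mathbb E[\theta_j(Y)\varphi(U)\mid W]$.*

### 3.2 Identifiability of the First Layer $\mathbf z_t^1$

In model (1), the observation $Y$ can distinguish only values of the first layer. The same proof covers this situation.

**Corollary 2 (Block-wise Identifiability of $\mathbf z_t^1$).** *Consider two models (1), with any $L$, that satisfy (i), (ii) and (iv) and have the same law of $(U,Y,W)$. Suppose that, in each, distinct values of $\mathbf z_t^1$ give distinct laws of $Y$. Then $\mathbf z_t^1$ is block-wise identifiable.*

**Discussion.** These hypotheses can be met by hierarchical models, but they do not identify the full state. Appendix A.5 shows both facts with a pair of two-layer Gaussian models.

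### 3.3 Comparison with Existing Proofs

| | Spectral proof [1, 2, 5] | This proof |
|---|---|---|
| Inverse operators | Two | None |
| Source of uniqueness | Spectral measures | Polynomial approximation |
| Scaling ambiguity | Removed by normalization | Does not arise |
| Relabeling | Reindexing a continuum of eigenvalues | $h=m^{-1}\circ\hat m$ |
| Condition beyond (i)–(iii) | (B) | (iv), strictly weaker |

Several ingredients are borrowed. The map $\varphi\mapsto\varphi'$ is an adjoint form of the operator of Hu and Schennach [2]. Equation (3) is a bridge equation of the kind introduced by Miao, Geng and Tchetgen Tchetgen [8], who also use completeness to pass between observed and latent equations. Products of observable operators appear in [9, 10], where each factor advances time; here the state stays fixed. Recovering a mixing law from its moments is the classical uniqueness argument of Hausdorff and de Finetti. Our contributions are the combination of these ideas in place of spectral theory, and the counterexamples.

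## 4 Conclusion

Block-wise identifiability follows from one use of injectivity, an iteration, and polynomial approximation. The argument gives the full conclusion of [1, Theorem 1] under less than the original proof requires. **Limitation:** Outside the vacuous case, we need a condition beyond the printed (i)–(iii), as any proof must by Proposition 2. We do not claim that (iv) is the weakest such condition. We also do not address differentiability of $h$, which is not part of the theorem's statement but is used later in [1].

## A Proofs of the Theoretical Results

### A.1 Proof of Theorem 1

By Lemma 1, we may assume (iv).

**Step 1: both models use the same replacement.** Fix $j$ and $\varphi\in\Phi$. Let $\varphi'$ and $\hat\varphi'$ satisfy (3) in the respective models. By (2), conditioning on $U$ gives

$$
\mathbb E[\varphi'(W)\mid U]=\mathbb E[\theta_j(Y)\varphi(W)\mid U]=\mathbb E[\hat\varphi'(W)\mid U]
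$$

under the common observed law. The bounded integrable function $v=(\varphi'-\hat\varphi')p_W$ therefore satisfies $L_{U|W}v=0$. By (ii), $\varphi'(W)=\hat\varphi'(W)$ almost surely. So $T_j\varphi:=\varphi'\in\Phi$ satisfies (3) in both models.

**Step 2: iteration gives the moments.** Let $m_j(z)=\int\theta_j(y)p(y\mid z)\,dy$. By (2) and (3),

$$
\mathbb E[(T_j\varphi)(W)\mid Z]=m_j(Z)\,\mathbb E[\varphi(W)\mid Z].
$$

Iterate, and use the independence of $W$ and $(U,Y)$ given $Z$. For every bounded Borel $\psi$ and every $k\ge0$,

$$
\mathbb E\big[\psi(U,Y)\,\varphi(W)\,m_{j_1}(Z)\cdots m_{j_k}(Z)\big]
=\mathbb E\big[\psi(U,Y)\,(T_{j_1}\cdots T_{j_k}\varphi)(W)\big]. \tag{4}
$$

The right side is the same in both models, so the left side is too.

**Step 3: the moments give the relabeling.** The maps $m=(m_j)_j$ and $\hat m$ take values in the compact metrizable cube $K=\prod_j[-\|\theta_j\|_\infty,\|\theta_j\|_\infty]$. Polynomials in the coordinates are dense in $C(K)$ by the Stone–Weierstrass theorem. Hence the two models agree on

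$$
\mathbb E[\psi(U,Y)\,\varphi(W)\,F(m(Z))]\qquad\text{for all }F\in C(K).
$$

Since $\Phi$ is separating, the agreement extends to every bounded Borel $\varphi$. Thus

$$
(U,Y,W,m(Z))\overset d=(U,Y,W,\hat m(\hat Z)). \tag{5}
$$

The map $m$ is injective by (iii), since $\{\theta_j\}$ is separating. It is continuous by (i) and Scheffé's lemma. As $\mathcal Z$ is a countable union of compact sets, $m$ has a Borel image and a Borel inverse. The same holds for $\hat m$. By (5), the intersection of the two images has probability one. Applying $m^{-1}$ to the last coordinate in (5) proves the theorem with $h=m^{-1}\circ\hat m$. ∎

### A.2 Proof of Lemma 1

Take $C(y)$ and $\hat C(y)$ to be the least constants in (B). By (i) and dominated convergence, they are suprema of continuous functions of $y$, and hence Borel. Let $\{\theta_j\}$ consist of the indicators of the sets

$$
S=R\cap\{y: C(y)\le k,\ \hat C(y)\le k\},
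$$

where $R$ is a bounded rational box and $k\in\mathbb N$. Letting $k\to\infty$ shows that this family is separating. Let $\Phi$ consist of all bounded Borel functions.

For $\theta_j=1_S$ and bounded integrable $v$,

$$
\|A(m_jv)\|_1\le\int_S\|AD_yv\|_1\,dy\le k|R|\,\|Av\|_1 .
$$

So for $\varphi\in\Phi$, the map $Av\mapsto\int\varphi\,A(m_jv)$ is a bounded linear functional on a subspace of $L^1$. By the Hahn–Banach theorem, it equals $\int\varphi'Av$ for some bounded $\varphi'$. This says that

$$
\int v(z)\,\mathbb E[\varphi'(W)\mid z]\,dz=\int v(z)\,m_j(z)\,\mathbb E[\varphi(W)\mid z]\,dz
$$

for every $v$, which is (3). The estimated model is handled identically. ∎

**Remark.** Replacing the spectral step does not depend on our choice of norm. The decomposition in [1] asserts that a single operator $T_y$ satisfies $T_yA=AD_y$ and $T_y\hat A=\hat A\hat D_y$. Given this, apply $T_{y_1}\cdots T_{y_k}$ to the observed density $p(u,y,\cdot)$. The result shows that the models agree on $\int p(u,y,w,z)\prod_i p(y_i\mid z)\,dz$. Step 3 then applies with the bounded functions $m_j=p(y_j\mid\cdot)$, for a dense sequence $(y_j)$.

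### A.3 Proofs of the Corollaries

**Corollary 1.** In either model, put $d(z)=\mathbb E[\varphi'(U)-\theta_j(Y)\varphi(U)\mid Z=z]$. By (2) and the hypothesis, $L_{W|Z}(d\,p_Z)=0$. By (ii), $d(Z)=0$ almost surely. Thus the same $\varphi'$ serves both models, and Steps 2 and 3 apply with $U$ and $W$ exchanged. ∎

**Corollary 2.** The derivation of (5) does not use (iii). Under (1), $m$ depends only on $\mathbf z_t^1$, and it is injective in that variable by hypothesis. Finish Step 3 with $\mathbf z_t^1$ in place of $Z$. ∎

### A.4 Proof of Proposition 2

We place the two states on opposite halves of a circle, with densities whose difference has only the frequencies $\pm1$. We then build kernels that cannot detect these frequencies.

**Latent laws.** Let $J=(0,\pi)$ and $\hat J=(\pi,2\pi)$. Define the probability densities $\mu=\frac12|\sin z|\,1_J$ and $\hat\mu=\frac12|\sin z|\,1_{\hat J}$. Since $\mu-\hat\mu=\frac12\sin z$,

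$$
\int F\mu=\int F\hat\mu\quad\text{whenever the Fourier coefficients of }F\text{ at }\pm1\text{ vanish.} \tag{6}
$$

**Frequencies.** We use a block construction familiar from universal power series. Complex polynomials are uniformly dense in the continuous functions on a closed half of the unit circle. Indeed, Runge's theorem approximates $1/\zeta=\bar\zeta$ there, and Stone–Weierstrass gives the rest.

We can therefore choose integer intervals $I_k=[N_k,M_k]$ as follows. Set $N_1=2$ and $N_{k+1}=2M_k+2$. Take $M_k>N_k$ so large that each $e^{irz}$ with $|r|\le k$ is uniformly within $1/k$, on $[0,\pi]$, of the span of $\{e^{isz}:s\in I_k\}$. This is done by approximating $\zeta^{r-N_k}$ with a polynomial. Translation by $\pi$ gives the same property on $[\pi,2\pi]$.

Let $(\lambda_j)$, $(\alpha_j)$ and $(\beta_j)$, for $j\ge1$, enumerate the unions of the $I_k$ with $k\equiv0,1,2\pmod 3$, respectively. They have two properties.

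- **(P1)** An integrable function on $J$ or $\hat J$ that annihilates every $e^{i\lambda_jz}$ is zero, and likewise for $\alpha$ and $\beta$. Indeed, by approximation it annihilates every $e^{irz}$.
- **(P2)** A signed sum with at most one term from each sequence never equals $\pm1$. Indeed, its largest term exceeds the other terms combined by at least $2$ in absolute value.

**Models.** Put $c_j=2^{-3-\lambda_j-\alpha_j-\beta_j}$. For $s\ge2$, put $e_s(z)=e^{isz}-\int e^{is\xi}\mu(\xi)\,d\xi$. By (6), $e_s$ has mean zero under both $\mu$ and $\hat\mu$. For $x\in(0,2\pi)$, define

$$
q(x\mid z)=\frac1{2\pi}\Big(1+\sum_jc_j\cos(jx-\lambda_jz)\Big),\qquad
\kappa(z,z')=1+\sum_jc_j\operatorname{Re}\big[e_{\alpha_j}(z)e_{\beta_j}(z')\big].
$$

Both $2\pi q$ and $\kappa$ are continuous, with values in $[\frac12,\frac32]$. In either variable, $\kappa$ integrates to one against $\mu$ and against $\hat\mu$.

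The true model has stationary density $\mu$, transition density $\kappa(z,z')\mu(z')$ and emission density $q$. The estimated model uses $\hat\mu$ in place of $\mu$. Quantile transforms of uniform noises put both in the form (1).

**The observed laws agree.** The density of $(x_1,\dots,x_T)$ is

$$
\int\prod_{s=1}^Tq(x_s\mid z_s)\prod_{s=1}^{T-1}\kappa(z_s,z_{s+1})\prod_{s=1}^T\mu(z_s)\,dz_s .
$$

As a function of any one $z_s$, the product of the $q$ and $\kappa$ factors has no frequency $\pm1$, by (P2). By (6), we may replace $\mu$ with $\hat\mu$ one coordinate at a time.

**Assumption (i).** Every joint density is a product of factors $\mu(z_s)$ and a continuous function that is bounded above and away from zero. So all marginal and conditional densities are bounded and continuous on their supports. To obtain this on all of Euclidean space, transform each variable monotonically to a standard normal. This affects none of the other claims.

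**Assumption (ii).** We claim that integrating $v\in L^1$ against $q$ or $\kappa$, in either variable, is injective. We argue on $J$; the case of $\hat J$ is identical.

1. Suppose $\int q(x\mid z)v(z)\,dz=0$. Its Fourier coefficients in $x$ give $\int e^{i\lambda_jz}v=0$ for all $j$. So $v=0$ by (P1).
2. Suppose $\int q(x\mid z)v(x)\,dx=0$ on $J$. This function of $z$ is real analytic because $c_j\le2^{-\lambda_j}$, so it vanishes identically. Its Fourier coefficients show that all those of $v$ vanish.
3. Suppose $\int\kappa(z,z')v(z)\,dz=0$ on $J$. Integration against $\mu$ gives $\int v=0$. The function is again analytic and vanishes identically. Its coefficient at $\beta_j$ gives $\int e^{i\alpha_jz}v=0$, so $v=0$ by (P1). The other variable is symmetric.

Up to multiplication by positive densities, these four maps are the emission operator, the transition operator and their reversals. The operators in (ii) are their compositions along the Markov chains

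$$
z_t\to z_{t+1}\to x_{t+1},\qquad x_{t+1}\to z_{t+1}\to z_t\to z_{t-1}\to x_{t-1}.
$$

Hence both are injective, even on $L^1$.

**Assumption (iii) and failure of the conclusion.** The law $q(\cdot\mid z)$ determines every $e^{i\lambda_jz}$. Two of the $\lambda_j$ are consecutive integers, so it determines $z\in(0,2\pi)$. This proves (iii). A map $h$ as in Definition 2 would give $q(\cdot\mid h(\hat Z))=q(\cdot\mid\hat Z)$, and thus $h(\hat Z)=\hat Z$, almost surely. But $h(\hat Z)\in J$ and $\hat Z\in\hat J$. This proves (a).

**More layers.** Take $L$ independent copies of the chain as the layers, so that each $f^l$ ignores its hierarchical argument. For $l=1,\dots,L$, draw $x_{t\pm l}$ from $q(\cdot\mid z^l_{t\pm l})$. At time $t$, choose $l$ uniformly and set $x_t=y+4\pi l$ with $y\sim q(\cdot\mid z_t^l)$.

Given this choice, the window splits into independent marginals of one-layer processes. Its law is therefore the same in both models. The operators in (ii) are tensor products of compositions of the injective operators above. They are injective by Fubini's theorem, applied one coordinate at a time. The law of $x_t$ given the state determines every layer, so (i), (iii) and the failure of the conclusion follow as before.

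Finally, add $4\pi s$ to each coordinate of $\mathbf z_s$. The state then records the time, and a single function $\mathbf g$ implements all the emissions. This proves (b). ∎

### A.5 Gaussian Examples

Consider a nondegenerate stationary linear Gaussian model with $n=1$. Write $\mathbb E[W\mid Z]=OZ$, and suppose that $O$ and $\operatorname{Cov}(U,W)$ are invertible.

Then (i) holds. So does (ii), because each operator is an invertible linear change of variables followed by a Gaussian convolution. For (iv), take $\{\theta_j\}=\{\cos\omega y,\sin\omega y:\omega\in\mathbb Q\}$, and let $\Phi$ be the real trigonometric polynomials with arbitrary frequencies. We have

$$
\mathbb E[e^{i\omega\cdot W}\mid Z]=c(\omega)\,e^{i\omega\cdot OZ},\qquad c(\omega)\ne0 .
$$

So every real trigonometric polynomial in $Z$ is the conditional mean of a member of $\Phi$. The right side of (3) is such a polynomial, and (iv) follows.

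**Condition (iv) is strictly weaker than (B).** Let $z_t=az_{t-1}+\epsilon_t$ and $x_t=z_t+\epsilon_t^0$, with $0<|a|<1$ and standard normal noises. Then (i)–(iv) hold. If (B) held, the Hahn–Banach argument of A.2, applied to $D_0$ and $\varphi=1$, would give a bounded $\varphi'$ with

$$
\mathbb E[\varphi'(W)\mid z]=(2\pi)^{-1/2}e^{-z^2/2}.
$$

Both sides extend to entire functions of $z$. At $z=is$, the left side is $O(e^{a^2s^2/4})$, while the right side grows like $e^{s^2/2}$. So (B) fails.

**Corollary 2 does not extend to the full state.** Let

$$
z_t^2=\rho z_{t-1}^2+\epsilon_t^2,\qquad z_t^1=az_{t-1}^1+z_t^2+\epsilon_t^1,\qquad x_t=z_t^1+\epsilon_t^0,
$$

where superscripts index layers and $\epsilon^0,\epsilon^1,\epsilon^2$ have variances $1,v_1,v_2$. Take $(\rho,a,v_1,v_2)$ to be $(\frac12,\frac14,8,8)$ or $(\frac14,\frac12,16,1)$. In both cases $z^1$ has spectral density

$$
\frac1{2\pi}\cdot\frac{18-8\cos\omega}{(\frac54-\cos\omega)(\frac{17}{16}-\frac12\cos\omega)},
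$$

so the observed processes have the same law. Their autocovariances are $\gamma_k=\frac{512}{21}2^{-k}-\frac{128}{105}4^{-k}$ for $k\ge1$. Hence $|\det\operatorname{Cov}(U,W)|=|\gamma_2\gamma_4-\gamma_3^2|\ne0$. Also $\det O=a\rho^2\ne0$, so Corollary 2 applies.

However, $\operatorname{Var}(x_{t+1}\mid\mathbf z_t)=1+v_1+v_2$ equals $17$ in one model and $18$ in the other. An invertible relabeling of $\mathbf z_t$ preserves this quantity, so none exists.
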